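# Classification of Additive Quantile Regression Models with Additive Coverage Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional distribution is called doubly additive if its quantiles are additive in the covariates at every level and its distribution function is additive, after a link transformation, at every threshold. This paper classifies such distributions when the covariates range over a product of connected sets and the conditional distribution functions are continuous and strictly increasing on a common interval. The link and the components are nonparametric, and no derivatives are assumed. If three covariates affect the same quantile, only location and scale models occur. If the largest such number is two, there is one further class, built locally from an arbitrary increasing function. For smooth distributions with two covariates whose effects do not vanish, we also give a local classification that allows the support to move. Further results treat level-dependent links and a single threshold. As an application, we characterize the multiplicative model used for ambulance travel times.

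Keywords: Additive models; Conditional quantiles; Distribution regression; Functional equations; Link function; Scale model.

## 1 Introduction

Let $Y$ be a continuous response and $X=(X_1,\ldots,X_d)$, $d\ge2$, a vector of covariates. Write $F(y|x)$ for the conditional distribution function and $Q_\alpha(x)$ for the conditional $\alpha$-quantile. The additive quantile regression model is

$$Q_\alpha(x)=c_\alpha+q_{\alpha,1}(x_1)+\cdots+q_{\alpha,d}(x_d). \tag{1.1}$$

Its components can be estimated at univariate rates; see De Gooijer and Zerom (2003), Horowitz and Lee (2005), Cheng, De Gooijer and Zerom (2009) and Lee, Mammen and Park (2010). One may instead model the coverage probability $F(y|x)$ of a threshold $y$ by

$$\Lambda^{-1}\{F(y|x)\}=g_1(y,x_1)+\cdots+g_d(y,x_d), \tag{1.2}$$

where $\Lambda$ is a link function. This is the additive form of distribution regression (Foresi and Peracchi, 1995; Chernozhukov, Fernández-Val and Melly, 2013). It is a conditional transformation model in the sense of Hothorn, Kneib and Bühlmann (2014).

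The ambulance application of Cheng *et al.* (2009) brings the two views together. A target such as "90% of calls within 9 minutes" concerns both a quantile and a coverage probability. In the travel time model used there, (1.1) holds at every level. As we show, (1.2) also holds at every threshold, for a suitable link. Which other distributions have both properties?

Peracchi (2002) and Koenker, Leorato and Peracchi (2013) compare the two approaches, and the location model is the familiar case in which both are correct. Hothorn *et al.* (2014) point out that the two kinds of additivity refer to different scales. We know of no earlier description of the intersection of (1.1) and (1.2). Each component in these models is an unknown function of a level or threshold and a covariate, and it need not lie in any finite-dimensional space.

In this paper we determine the intersection for every link, assuming continuity, a common support for the response, and a product of connected covariate ranges. The answer depends on how many covariates affect the same quantile. Three covariates leave only location and scale models, while two allow an additional infinite-dimensional class. The main step uses Young's inequality to show that, with one of the two covariates held fixed, the distribution must follow a transformation model in the other. This leads to a functional equation studied by Lundberg (1977). For three covariates we use the uniqueness of additive representations, an idea from utility theory (Debreu, 1960).

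Section 2 states the classification. Section 3 considers moving supports, level-dependent links and a single threshold. Section 4 gives examples, Section 5 returns to ambulance travel times, and Section 6 concludes. All proofs are in the two Appendices.

## 2 Doubly additive distributions

A *link* is a continuous, strictly increasing map $\Lambda$ from an open interval $J$ onto $(0,1)$. We index quantile levels by $z=\Lambda^{-1}(\alpha)$ and put

$$Q(z,x)=Q_{\Lambda(z)}(x),\qquad G(y,x)=\Lambda^{-1}\{F(y|x)\}.$$

Thus $Q(\cdot,x)$ and $G(\cdot,x)$ are inverse functions. The distribution is *doubly additive* if $Q(z,\cdot)$ is additive for every $z$ and $G(y,\cdot)$ is additive for every $y$.

Three families have this property. Let $s$ be additive and let $T$ be continuous and strictly increasing. The *location*, *scale* and *shift* models are, respectively,

$$Q=\kappa z+s(x),\qquad G=\{y-s(x)\}/\kappa,\qquad \kappa>0, \tag{2.1}$$

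$$Q=y_0+\frac{s(x)}{z_0-z},\qquad G=z_0-\frac{s(x)}{y-y_0},\qquad s>0,\ z_0\notin J, \tag{2.2}$$

$$Q=a(x_1)+T\{z+b(x_2)\},\qquad G=T^{-1}\{y-a(x_1)\}-b(x_2). \tag{2.3}$$

In (2.3), one covariate shifts the response and the other shifts the noise before it passes through $T$.

### 2.1 Classification

We use two conditions.

C1. The range of $X$ is $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_d$, where each $\mathcal X_j$ is a connected subset of a Euclidean space.

C2. There is an open interval $I$ such that every $F(\cdot|x)$ is a continuous, strictly increasing map of $I$ onto $(0,1)$. For each $y$, $F(y|\cdot)$ is continuous.

By monotonicity, $Q$ and $G$ are then jointly continuous. A covariate may be a vector or a point on a circle, and its effect need not be monotone.

Call $X_j$ *active* at a level if the quantile at that level depends on $x_j$. Let $m$ be the largest number of covariates active at one level. It does not depend on the link.

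A *local shift model* is one in which, after relabelling, $Q$ depends on $x$ only through two nonconstant continuous real scores $u=u(x_1)$ and $v=v(x_2)$, and the following hold.

- $Q(z,u,v)$ is continuous and strictly increasing in both scores.
- Every point $(z,u,v)$ with $u$ and $v$ interior to their ranges has a neighborhood on which $Q$ has the form $a(u)+T\{z+b(v)\}$ or $a(v)+T\{z+b(u)\}$.

**Theorem 2.1.** *Assume C1 and C2, and let $\Lambda$ be any link.*

*(i) If $m\le1$, the distribution is doubly additive.*

*(ii) If $m=2$, it is doubly additive if and only if it is a scale model or a local shift model.*

*(iii) If $m\ge3$, it is doubly additive if and only if it is a location model or a scale model.*

**Remark 1.** With two covariates, the location model is (2.3) with $T$ affine. For nonconstant $s$, C2 forces $I=J=\mathbb R$ in (2.1). In (2.2) it forces $I=(y_0,\infty)$ and $J=(-\infty,z_0)$, or $I=(-\infty,y_0)$ and $J=(z_0,\infty)$. Hence, for $m\ge3$, the logit and probit links allow only the location model.

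**Remark 2.** In a doubly additive distribution with $m\ge2$, the effect of changing one covariate has the same sign at every level. A single quantile effect that changes sign therefore rules out double additivity for all links. This covers the Gaussian model with additive mean and nonconstant additive standard deviation, whenever $m\ge2$.

**Remark 3.** The theorem may be applied to any continuous, strictly increasing transformation of $Y$. It therefore also covers a fixed link in (1.1).

**Corollary 2.2.** *Assume C1 and C2, let $m=2$, and suppose that no $Q(\cdot,x)$ is affine on an interval. Then a doubly additive distribution has, after relabelling, the form (2.2) or (2.3) on all of $J\times\mathcal X$.*

## 3 Weaker assumptions

### 3.1 Moving supports

If the support of $Y$ depends on $x$, new solutions appear. Put $E_\lambda(t)=(e^{\lambda t}-1)/\lambda$ and $E_0(t)=t$, and consider the equation

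$$c_1E_\lambda(y)+c_2E_\nu(z)+c_3E_\lambda(y)E_\nu(z)=a(x_1)+b(x_2)e^{\lambda y+\nu z}. \tag{3.1}$$

We say that (3.1) *defines* $G$ if it holds at $z=G(y,x)$ and the $z$-derivatives of its two sides differ there.

**Theorem 3.1.** *Let $d=2$ with real covariates. Suppose that $G$ is twice continuously differentiable near a point at which $\partial G/\partial y>0$ and both $\partial G/\partial x_j\ne0$. Then $G$ and its local inverse $Q$ are both additive near this point if and only if, near it, $G$ has the form (2.3) up to relabelling or is defined by an equation (3.1).*

The case $\lambda=\nu=0$ gives the location and scale models. Example 2 below has $\lambda=0$ and $\nu=1$.

### 3.2 Level-dependent links

Each level and each threshold may be given its own unknown link, as in the regression models of Horowitz and Mammen (2007).

C3. For every $\alpha\in(0,1)$, $Q_\alpha(\cdot)$ is a strictly increasing function of a continuous additive function. The same holds for $F(y|\cdot)$ for every $y\in I$. All these functions may depend on $\alpha$ or $y$.

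**Theorem 3.2.** *Assume C1 and C2. Suppose that $m\ge3$ and that at every level some covariate is active. Then C3 holds if and only if $Q_\alpha(x)=H\{\alpha,s(x)\}$ for one continuous additive function $s$, with $H$ strictly increasing in its second argument.*

### 3.3 A single threshold

With three covariates, one threshold already restricts the quantile components. Write $x=(x_1,w)$.

**Proposition 3.3.** *Assume C1 and C2. Suppose that, for one $y^*\in I$, $F(y^*|x)$ is a strictly increasing function of $\sum_jg_j(x_j)$, with $g_j$ continuous. Let $\alpha$ be a level at which (1.1) holds and at least two of $X_2,\ldots,X_d$ are active. Suppose also that for each $w$ there is an $x_1$ with $Q_\alpha(x_1,w)=y^*$. Then, for some $r_\alpha>0$, the functions $q_{\alpha,j}+r_\alpha g_j$, $j\ge2$, are constant.*

At all such levels, the components of $X_2,\ldots,X_d$ thus have the same shapes, up to a common factor. If $X_1$ is distance, the last assumption says that a coverage radius exists.

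## 4 Some examples

The first example shows that "local" is needed in Theorem 2.1(ii), and the second that the common support is needed. The third shows that Proposition 3.3 has no analogue for $d=2$.

**Example 1.** Let $\mathcal X=[0,1]^2$, $I=J=\mathbb R$ and

$$G(y,x)=y-x_1-x_2+h_1(y-x_1)+h_2(y-x_2).$$

Here $h_1$ and $h_2$ are smooth nonzero functions with $|h_j'|<1$ and compact supports in $(-\infty,-2)$ and $(2,\infty)$, respectively. For $y<2$ this is (2.3). For $y>-1$ it is (2.3) with the covariates interchanged. The distribution is doubly additive, but neither covariate acts as a location shift at all levels.

**Example 2.** Let $Y$ given $X=x$ be uniform on $(a(x_1),b(x_2))$, with $a<b$ and both nonconstant. On the support,

$$Q_\alpha(x)=(1-\alpha)a(x_1)+\alpha b(x_2),\qquad \operatorname{logit}F(y|x)=\log\{y-a(x_1)\}-\log\{b(x_2)-y\}.$$

Both are additive. The two quantile effects vary with $\alpha$, and by different factors, so this is neither a scale model nor a local shift model.

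**Example 3.** Let $\mathcal X=\mathbb R^2$, $I=J=\mathbb R$ and

$$Q(z,x)=z+x_1+x_2+\tfrac1{20}\tanh(z)\{\sin2\pi(x_1+z)+\sin2\pi x_2\}.$$

This is additive in $x$ and strictly increasing in all three arguments. The two sines cancel when $z+x_1+x_2$ is an integer. Hence $G(k,x)=k-x_1-x_2$ at every integer threshold $k$. Yet the shape of the second component changes with the level.

Both derivatives $\partial^2Q/\partial z\,\partial x_j$ equal $\pi/10$ at the origin, so neither covariate acts as a location shift near it. Since $I=\mathbb R$ excludes the scale model, Theorem 2.1 shows that no link makes the distribution doubly additive.

## 5 The multiplicative model for ambulance travel times

Budge, Ingolfsson and Zerom (2010) model travel time as $Y=\mu(X)e^{\sigma\mathcal E}$. Here $\mathcal E$ has a $t$-distribution and $\mu$ is additive in distance and time of day. Cheng *et al.* (2009) compare this model with additive quantile fits at three levels. If $t_\alpha$ denotes the $\alpha$-quantile of $\mathcal E$, the link $\Lambda^{-1}(\alpha)=-e^{-\sigma t_\alpha}$ gives

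$$\Lambda^{-1}\{F(y|x)\}=-\mu(x)/y.$$

So the model is doubly additive. The next result gives a converse.

**Corollary 5.1.** *Assume C1 and C2 with $I=(0,\infty)$ and $m\ge2$. If $m=2$, assume also that $Q_\alpha(x)$ is real-analytic in $\alpha$ for each $x$. Then the distribution is doubly additive for some link if and only if*

$$Q_\alpha(x)=\mu(x)\rho(\alpha)$$

*with $\mu$ positive and additive. The links that work are exactly $\Lambda^{-1}(\alpha)=z_0-c/\rho(\alpha)$, with $z_0\in\mathbb R$ and $c>0$.*

Under these conditions the travel time model separates into two assumptions. Its multiplicative form is equivalent to double additivity, and the choice of error distribution is equivalent to the choice of link. Every admissible $\Lambda^{-1}$ is bounded above. Consequently, additive quantiles of $Y$ at all levels are incompatible with an additive logit, probit or complementary log-log model at all thresholds.

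## 6 Concluding remarks

Under C1 and C2, we have found all distributions for which additive quantile regression and additive distribution regression are both correct. When three covariates are active together, the two nonparametric assumptions reduce to a location or scale model.

The results concern exact properties of population distributions. A specification test based on them would need a quantitative version, which we have not proved. Discrete covariates and the full classification under C3 with $m=2$ also remain open.

## Appendix: Proofs

Appendix A proves the results of the main text. The four lemmas it uses are in Appendix B.

## Appendix A

### Proof of Theorem 2.1

*Part (i).* Each $Q(z,\cdot)$ depends on at most one covariate, so it is additive. The sets $J_j$ of levels at which $X_j$ is active are open and disjoint. Let $N$ be a connected component of $J_j$. No covariate is active at an endpoint of $N$ lying in $J$, so the interval $Q(N,x)$ does not depend on $x$. For $y$ in that interval, $G(y,\cdot)$ depends only on $x_j$. For $y$ outside all such intervals, $G(y,\cdot)$ is constant.

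*Sufficiency in (ii) and (iii).* For the location and scale models, see (2.1) and (2.2). In a local shift model, the mixed differences of $Q$ and $G$ in $(u,v)$ vanish on small interior rectangles. By subdivision and continuity they vanish on all rectangles.

From now on the distribution is doubly additive, so C3 holds.

*Necessity in (iii).* Take $N$ and $M$ from Lemma 2, with three covariates active on $N$. By Lemma 2(c),

$$Q(z,x)=c(z)+r(z)s(x),\qquad z\in N,$$

with $s$ additive and $c$, $r>0$ continuous. For $y\in M$, the additive function $G(y,\cdot)$ is therefore a continuous, strictly decreasing function of $s$. Lemma 1 gives $G(y,x)=\tilde c(y)-\tilde r(y)s(x)$ with $\tilde r>0$. Hence

$$\frac{y-c(z)}{r(z)}=\frac{\tilde c(y)-z}{\tilde r(y)}$$

on the open connected set of points $(c(z)+r(z)t,z)$ with $z\in N$ and $t$ interior to $s(\mathcal X)$.

The left side is affine in $y$ and the right side is affine in $z$. Their common value is thus $e_0+e_1y+e_2z+e_3yz$ on every rectangle in that set, and by connectedness the coefficients are the same throughout. Setting this polynomial equal to $s(x)$ and solving for $y$ gives a model (2.1) on $N$ if $e_3=0$, and a model (2.2) otherwise.

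Since $Q(N,x)=M$ for all $x$, the intervals $M$ and $N$ have the forms listed in Remark 1. At each end of $N$, either $z$ or $Q(z,x)$ is unbounded. So $N$ has no endpoint in $J$, and $N=J$.

*Necessity in (ii).* Let $X_1$ and $X_2$ be active at some level, and let $u$ and $v$ be their components at that level. Take $N$ and $M$ from Lemma 2. On $N$, that lemma shows that $Q$ depends on $x$ only through $(u,v)$ and is strictly increasing in each score. As a function of either score it has an interval as its range, so it is continuous. Joint continuity follows from monotonicity.

Let $U$ and $V$ be the interiors of the ranges of the scores. By Lemma 3, $N=J$ and

$$Q(z,u,v)=\varphi_v\{K_v(u)+L_v(z)\},\qquad G(y,u,v)=L_v^{-1}\{\varphi_v^{-1}(y)-K_v(u)\} \tag{A.1}$$

for $u\in U$ and $v\in V$.

Given $v_0,v_1\in V$, reparametrize $u$ so that $K_{v_0}(u)=u$. Put $t=L_{v_0}(z)$, $\varphi_i=\varphi_{v_i}$, $K=K_{v_1}$ and $L=L_{v_1}\circ L_{v_0}^{-1}$. Additivity of $Q$ gives

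$$\varphi_1\{K(u)+L(t)\}=\varphi_0(u+t)+\beta(t),\qquad u\in U,\ t\in\mathbb R, \tag{A.2}$$

where $\beta(t)=Q(z,u,v_1)-Q(z,u,v_0)$. We distinguish two cases.

*Case 1: the $K_v$ are not all affine functions of one another.* Then every $v_0$ has a partner $v_1$ for which $K$ is not affine. Lemma 4 gives

$$\varphi_0(t)=y_0+Ce^{\lambda t},\qquad 1/K'(u)=c_1+c_2e^{-\lambda u},\qquad \lambda c_2\ne0.$$

By (A.1), additivity of $G$ gives a second equation of the form (A.2). In it $u$ is replaced by $-u$, $K$ by $-K(-\,\cdot)$, and $\varphi_i$ by $L_{v_i}^{-1}$. Lemma 4 applies again, and the formula for $1/K'$ shows that the exponent is now $-\lambda$. Thus $L_{v_0}^{-1}(t)=z_0+\tilde Ce^{-\lambda t}$, and

$$\{Q(z,u,v_0)-y_0\}(z_0-z)=-C\tilde Ce^{\lambda u}$$

does not depend on $z$. The constants $y_0$ and $z_0$ are the finite endpoints of $I$ and $J$, so they do not depend on $v_0$. By continuity, (2.2) holds everywhere.

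*Case 2: the $K_v$ are affine functions of one another.* After affine changes in $L_v$ and in the argument of $\varphi_v$, we may take $K_v(u)=u$ for all $v$. Fix $v_0\in V$, $z_*\in J$ and $u_*\in U$. We first show that near $(z_*,u_*)$ the effect of one score is free of the level.

Suppose that $Q(z_*,\cdot,v_0)$ is affine on $U$. Then $\varphi_0$ is affine on $U+L_{v_0}(z_*)$. By additivity, $Q=cu+\bar Q(z,v)$ for $(z,u)$ near $(z_*,u_*)$ and all $v$.

Otherwise $Q(z,\cdot,v_0)$ is non-affine for all $z$ in an open interval $N_*$ around $z_*$. For any $v_1$, put $\ell(t)=L(t)-t$ and rewrite (A.2) as

$$\varphi_1\{s+\ell(t)\}=\varphi_0(s)+\beta(t),\qquad s-t\in U.$$

Suppose that $\beta$ is nonconstant in every neighborhood of some $t_0\in L_{v_0}(N_*)$. For any compact interval $S\subset U+t_0$, the equation holds for $s\in S$ and $t$ near $t_0$. There $\beta(t)$ is a function of $\ell(t)$, so $\ell(t)$ covers a nondegenerate interval. Lemma 1 makes $\varphi_0$ affine on $S$, and hence on $U+t_0$. This contradicts the choice of $N_*$. So $\beta$ is constant on $L_{v_0}(N_*)$ for every $v_1$, and the effect of $v$ is free of the level on $N_*$.

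Interchanging the scores if necessary, we have $Q=a(u)+\bar Q(z,v)$ near any given point $(z_*,u_*,v_*)$. Locally, then, $G=\bar G\{y-a(u),v\}$. By additivity of $G$, the difference

$$\bar G\{y-a(u),v\}-\bar G\{y-a(u),v_*\}$$

does not depend on $u$. Since $a(u)$ covers an open interval, $\bar G(t,v)=\bar G(t,v_*)-b(v)$ locally. This is the shift form, with $T^{-1}=\bar G(\cdot,v_*)$. □

### Proof of Corollary 2.2

It suffices to consider a local shift model. If both shift forms held near one point, $T\{z+b(v)\}$ would be the sum of a function of $z$ and a function of $v$. Lemma 1 would make $T$ affine there, which is excluded. So the points of the two forms are disjoint open sets covering the connected set $J\times U\times V$.

One form, say the first, therefore holds near every point. It follows that $Q=a(u)+\bar Q(z,v)$ globally, and C2 gives $I=\mathbb R$. By the last step of the preceding proof, $\bar G(t,v)-\bar G(t,v_*)$ is locally constant in $t\in\mathbb R$, and hence constant. □

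### Proof of Theorem 3.1

*Sufficiency.* Suppose that (3.1) defines $G$, and write $p=E_\lambda(y)$. If $\nu=0$, then $z=(a+be^{\lambda y}-c_1p)/(c_2+c_3p)$. If $\nu\ne0$, then

$$e^{\nu z}=\frac{c_2+c_3p-\nu c_1p+\nu a(x_1)}{c_2+c_3p-\nu b(x_2)e^{\lambda y}}.$$

The denominators are nonzero by the condition on the $z$-derivatives. In both cases $G$ is additive. Since $\partial G/\partial y\neq0$, the same argument applies with $y$ and $z$ interchanged, so $Q$ is additive.

*Necessity.* Subscripts $y$, $1$ and $2$ on $G$ and $Q$ denote partial derivatives. Differentiating $G\{Q(z,x),x\}=z$ in $x_1$ and $x_2$ gives

$$\partial_y(G_1G_2/G_y)=G_yQ_{12}+G_{12}=0.$$

Therefore

$$G_y=w(x)G_1G_2 \tag{A.3}$$

for a function $w$ of $x$ alone.

Both families in the theorem are preserved by translations of $y$ and $z$ and by reparametrization of each covariate. So we may take the point to be the origin, with $G(0,x)=x_1+x_2$ on a rectangle. Then $w=G_y(0,\cdot)$ is positive and additive. Write $w=w_0+f(x_1)+g(x_2)$ with $f(0)=g(0)=0$. By (A.3), $G_{yy}(0,\cdot)=w(f'+g')$. This function is also additive, which means that

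$$f(x_1)\{g'(x_2)-g'(0)\}+\{f'(x_1)-f'(0)\}g(x_2)=0. \tag{A.4}$$

We construct $\tilde G$ in one of the two families with $\tilde G(0,x)=x_1+x_2$ and $\tilde G_y(0,x)=w(x)$. If $f=0$, put

$$R(x_2)=\int_0^{x_2}\frac{dt}{w_0+g(t)},\qquad \tilde G=x_1+R^{-1}\{y+R(x_2)\}.$$

The case $g=0$ is symmetric.

Otherwise (A.4) gives $g'=g'(0)+\nu g$ and $f'=f'(0)-\nu f$ for some $\nu$. Hence $f=\gamma_1E_{-\nu}$ and $g=\gamma_2E_\nu$. Define $\tilde G$ by

$$E_\nu(z)+cE_\lambda(y)E_\nu(z)-w_0E_\lambda(y)=E_\nu(x_1)+E_{-\nu}(x_2)e^{\lambda y+\nu z}.$$

At $y=0$ this reads $E_\nu(z-x_2)=E_\nu(x_1)$, so $\tilde G(0,x)=x_1+x_2$. Implicit differentiation gives

$$\tilde G_y(0,x)=w_0-(c+\nu w_0)E_{-\nu}(x_1)+(\lambda-c)E_\nu(x_2).$$

This equals $w$ for $c=-\gamma_1-\nu w_0$ and $\lambda=\gamma_2+c$.

In each case $\tilde G$ is doubly additive and twice continuously differentiable, so it satisfies (A.3) with the same $w$. The difference $D=G-\tilde G$ solves $D_y=w(G_2D_1+\tilde G_1D_2)$ and vanishes at $y=0$. It is constant along the characteristics of this linear equation, so it vanishes near the origin. □

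### Proof of Theorem 3.2

Take the identity link, assume C3, and apply Lemma 2 at a level with three active covariates. Since some covariate is active at every level, part (b) gives $N=(0,1)$. Part (c) then gives the common index $s$. Conversely, if $Q_\alpha(x)=H\{\alpha,s(x)\}$, then $F(y|x)$ is a strictly increasing function of $-s(x)$. □

### Proof of Proposition 3.3

Given $w$ and $w'$, choose $x_1$ with $Q_\alpha(x_1,w)=y^*$, so that $F(y^*|x_1,w)=\alpha$. The sign of $Q_\alpha(x_1,w')-y^*$ is opposite to that of $F(y^*|x_1,w')-\alpha$. Hence $\sum_{j\ge2}q_{\alpha,j}$ is a strictly decreasing function of $\sum_{j\ge2}g_j$. This function maps an interval onto an interval, so it is continuous. Two of the summands are nonconstant, and Lemma 1 shows that the function is affine. □

### Proof of Corollary 5.1

Suppose that the distribution is doubly additive. The location model is excluded because $I\ne\mathbb R$. In a local shift model, some difference $Q_\alpha(x')-Q_\alpha(x)$ is a positive constant on an interval of levels. By analyticity it is that constant on $(0,1)$. This is impossible, since both quantiles tend to $0$ as $\alpha\to0$.

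Theorem 2.1 leaves (2.2) with $y_0=0$, which gives both the product form and the link. Conversely, the stated link gives $G=z_0-c\mu(x)/y$. □

## Appendix B

### Lemmas on ordering

Lemma 1 is the classical result on Pexider's equation; see Aczél (1966).

**Lemma 1.** *Let $S$ and $S'$ be nondegenerate intervals. If $f$ is continuous on $S+S'$ and $f(s+t)=g(s)+h(t)$ on $S\times S'$, then $f$, $g$ and $h$ are affine with a common slope.*

**Lemma 2.** *Assume C1 to C3, and let $S_z$ be the additive function that C3 associates with $Q(z,\cdot)$. Let $N$ be a connected component of the open set of levels at which $X_j$ is active.*

*(a) If $x_j=x_j'$, the sign of $Q(z,x')-Q(z,x)$ is constant on $N$.*

*(b) The same covariates are active at all levels in $N$, and $N$ is such a component for each of them. None is active at an endpoint of $N$ lying in $J$. The interval $M=Q(N,x)$ does not depend on $x$.*

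*(c) If three covariates are active on $N$ and $z_1\in N$, then $S_z=c(z)+r(z)S_{z_1}$ for $z\in N$, with $r(z)>0$.*

Proof. (a) Take $j=1$ and write $x=(x_1,w)$, $x'=(x_1,w')$. By C3, an equality $Q(z,t,w)=Q(z,t,w')$ holds for all $t\in\mathcal X_1$ if it holds for one. The same is true for $G$.

Suppose that the equality holds at $z\in N$. For $t,t'\in\mathcal X_1$, put $y=Q(z,t,w)$. Then $G(y,t,w)=G(y,t,w')$, and so $G(y,t',w)=G(y,t',w')$. Hence the equality of quantiles also holds at the level

$$z'=G\{Q(z,t,w),t',w\}.$$

By connectedness, these levels form an interval as $(t,t')$ varies. Since $X_1$ is active at $z$, the interval contains points on both sides of $z$. So the set of levels at which the equality holds is open and closed in $N$. It is empty or all of $N$, and (a) follows by continuity.

(b) By (a), each other covariate is active on all of $N$ or nowhere on it. If $X_k$ is active on $N$, its component $N'$ contains $N$. Applying (a) to $k$ shows that $X_j$ is active on $N'$, so $N'=N$.

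A covariate active at an endpoint of $N$ would be active at nearby points of $N$. Its component would then be larger than $N$, which we have just excluded. So both endpoints of $Q(N,x)$ are free of $x$.

(c) Let $X_1,X_2,X_3$ be active. By (a), the sum of the components of $S_z$ other than the first is a strictly increasing function of the corresponding sum for $S_{z_1}$. This function maps an interval onto an interval, so it is continuous, and Lemma 1 makes it affine. The same holds with the second component omitted instead. The two slopes agree, because both sums contain the third component. □

### Lemmas for two active covariates

**Lemma 3.** *In the setting of the necessity proof for Theorem 2.1(ii), $N=J$. For every $v\in V$ there are increasing homeomorphisms $\varphi_v:\mathbb R\to I$ and $L_v:J\to\mathbb R$, and a continuous, strictly increasing $K_v$ on $U$, for which (A.1) holds.*

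Proof. Fix $y_*\in M$ and $z_*\in N$. By Young's inequality for inverse functions,

$$\int_{y_*}^yG(t,u,v)\,dt+\int_{z_*}^zQ(t,u,v)\,dt-yz$$

attains its minimum over $M\times N$, say $\omega(u,v)$, at every point of the curve $y=Q(z,u,v)$. Let $D_v\ge0$ be this expression minus $\omega(u,v)$. For $v'>v$ we have $D_{v'}-D_v=k(u)+l(z)-p(y)$, where $k(u)=\omega(u,v)-\omega(u,v')$ and

$$p(y)=\int_{y_*}^y\{G(t,u,v)-G(t,u,v')\}\,dt,\qquad l(z)=\int_{z_*}^z\{Q(t,u,v')-Q(t,u,v)\}\,dt.$$

The functions $p$ and $l$ are strictly increasing. By double additivity they do not depend on $u$. Evaluating $D_{v'}-D_v$ on the two curves gives

$$p\{Q(z,u,v)\}\le k(u)+l(z)\le p\{Q(z,u,v')\}. \tag{B.1}$$

Fix $u_0<u_1$ in $U$ and put $\Delta=k(u_1)-k(u_0)$. By (B.1), for all $z\in N$,

$$p\{Q(z,u_1,v)\}-p\{Q(z,u_0,v')\}\le\Delta\le p\{Q(z,u_1,v')\}-p\{Q(z,u_0,v)\}. \tag{B.2}$$

The left inequality shows that $\Delta>0$ for $v'$ close to $v$. Suppose that $N$ had an endpoint in $J$. As $z$ approached it, both arguments of $p$ on the right would tend to the same point of $I$, by Lemma 2(b). There $p$ has a finite limit, so we would get $\Delta\le0$. Hence $N=J$ and $M=I$.

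Now take $v'=v_n\downarrow v$ and put

$$P_n=p/\Delta,\qquad L_n=\{l+k(u_0)\}/\Delta,\qquad K_n=\{k-k(u_0)\}/\Delta.$$

Every $y\in I$ lies strictly between $Q(z,u_0,v)$ and $Q(z,u_1,v)$ for some $z$. By (B.2), it has a neighborhood on which $P_n$ varies by at most $1$ for large $n$. Since $P_n(y_*)=0$, the $P_n$ are locally uniformly bounded. By (B.1) at $u_0$, so are the $L_n$.

Helly's theorem gives a subsequence along which $P_n$ and $L_n$ converge pointwise to nondecreasing functions $P$ and $L$. For each $u$, choose $z$ so that $P$ is continuous at $Q(z,u,v)$. Then (B.1) shows that $K_n(u)$ converges, say to $K(u)$. In the limit, $K(u_0)=0$, $K(u_1)=1$ and

$$P(y)\le K(u)+L(z)\le P(y+)\quad\text{whenever } y=Q(z,u,v).$$

If $P$ had a jump at $y$, then $L$ would have a jump at $G(y,u,v)$ for every $u$. These are uncountably many points, which is impossible. So $P$ is continuous and $P\{Q(z,u,v)\}=K(u)+L(z)$.

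If $P$ were constant on an interval, a suitable choice of $z$ would show that $K$ is constant near any given $u$. This contradicts $K(u_1)\ne K(u_0)$, so $P$ is strictly increasing. Finally, $P\{Q(z,u_1,v)\}=P\{Q(z,u_0,v)\}+1$ for all $z$, so $P(I)=\mathbb R$. Take $\varphi_v=P^{-1}$, $K_v=K$ and $L_v=L$. □

Equation (A.2) is the equation of Lundberg (1977), and we claim no novelty for the next lemma. We give a direct proof of the form needed here. Passing from monotonicity to differentiability is a standard device for such equations; see Aczél, Maksa, Ng and Páles (2001) and Járai (2005).

**Lemma 4.** *Let $\varphi_0,\varphi_1$ be continuous and strictly increasing on $\mathbb R$, and let $L$ be an increasing homeomorphism of $\mathbb R$. Let $K$ be continuous, strictly increasing and not affine on an open interval $U$. If (A.2) holds, then $K$ is differentiable and*

$$\varphi_0(t)=c_0+Ce^{\lambda t},\qquad 1/K'(u)=c_1+c_2e^{-\lambda u},\qquad \lambda c_2\ne0.$$

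Proof. *Step 1: $K$ or its inverse is Lipschitz.* By (A.2), $\beta$ is continuous and

$$\varphi_1\{K(u)+L(t+\delta)\}-\varphi_1\{K(u+\delta)+L(t)\}=\beta(t+\delta)-\beta(t). \tag{B.3}$$

If $\beta$ were not strictly monotone, it would have a local extremum. For every small $\delta>0$ there would then be a $t$ with $\beta(t+\delta)=\beta(t)$. By (B.3), $K(u+\delta)-K(u)$ would not depend on $u$, and $K$ would be affine. So $\beta$ is strictly monotone.

Interchanging $\varphi_0$ and $\varphi_1$ and inverting $K$ and $L$ reverses the direction of $\beta$. The conclusion of Step 2 is unaffected by this change, so in Steps 1 and 2 we may assume that $\beta$ increases. Then (B.3) gives

$$K(u+\delta)-K(u)<L(t+\delta)-L(t) \tag{B.4}$$

for all $t$ and all $u<u+\delta$ in $U$. Hence $K$ is Lipschitz with constant $c=\inf L'$, the infimum being over the points where $L$ is differentiable. Since $K$ is not affine, the set $S$ on which $K'$ exists and is less than $c$ has positive measure.

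*Step 2: $\varphi_0$, $\varphi_1$ and $K$ have continuous positive derivatives.* Fix $s\in\mathbb R$ and put $\theta(u)=K(u)+L(s-u)$. By (B.4), $\theta$ is strictly decreasing. Also $\theta'<0$ almost everywhere on $S$, so $\theta(S)$ is not a null set. Thus there is a $u\in S$ such that $\varphi_1$ is differentiable at $\theta(u)$. The identity

$$\varphi_0(s+h)=\varphi_1\{K(u+h)+L(s-u)\}-\beta(s-u)$$

shows that $\varphi_0$ is differentiable at $s$.

Next, choose $u$ with $K'(u)>0$. The identity

$$\varphi_1\{K(u)+L(t)+h\}=\varphi_0[K^{-1}\{K(u)+h\}+t]+\beta(t)$$

shows that $\varphi_1$ is differentiable everywhere. For arbitrary $u$, choose $t$ with $\varphi_1'\{K(u)+L(t)\}>0$. Solving (A.2) for $K$ shows that $K$ is differentiable at $u$. Therefore, for all $u$ and $t$,

$$\varphi_0'(u+t)=\varphi_1'\{K(u)+L(t)\}K'(u). \tag{B.5}$$

If $K'(u)=0$, then $\varphi_0'$ vanishes identically, so $K'>0$. If $\varphi_0'(s)=0$, then $\varphi_1'$ vanishes on the interval $\theta(U)$. So $\varphi_0'>0$, and hence $\varphi_1'>0$.

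A derivative is continuous on a residual set, and $\theta$ is a homeomorphism onto its range. So there is a $u$ such that $K'$ is continuous at $u$ and $\varphi_1'$ is continuous at $\theta(u)$. By (B.5) with $t=s-u$ held fixed, $\varphi_0'$ is continuous at $s$. As $s$ is arbitrary, (B.5) then gives continuity of $\varphi_1'$ and $K'$.

*Step 3: solution.* For every $t$, $\varphi_1'$ is nonconstant on $K(U)+L(t)$. Otherwise (B.5), applied for values near $t$, would make $K'$ locally constant on $U$. We may therefore choose $u,u'$ for which the inverse function theorem applies to $L(t)$ in

$$\varphi_1\{K(u')+L(t)\}-\varphi_1\{K(u)+L(t)\}=\varphi_0(u'+t)-\varphi_0(u+t).$$

So $L$, and hence $\beta$, is continuously differentiable. Differentiating (A.2) in $t$ and using (B.5) gives

$$L'(t)/K'(u)=1+\beta'(t)/\varphi_0'(u+t).$$

Since $K'$ is nonconstant, $\beta'$ never vanishes. With $f=1/\varphi_0'$, $h=1/K'$, $g_1=L'/\beta'$ and $g_0=-1/\beta'$, we obtain

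$$f(u+t)=g_1(t)h(u)+g_0(t). \tag{B.6}$$

Here $h$ is nonconstant and $g_1$ is not identically zero. Integrating (B.6) against smooth test functions of $u$ shows that $g_1$ and $g_0$ are smooth. Hence so are $f$ and $h$.

Now $f'(u+t)=g_1(t)h'(u)$, and therefore $g_1h''=g_1'h'$. It follows that $g_1$, $h'$ and $f'$ are nonzero multiples of one exponential, with exponent $-\lambda$, say. Since $f>0$ on $\mathbb R$, we have $\lambda\ne0$. Thus

$$f(t)=A+Be^{-\lambda t},\qquad h(u)=c_1+c_2e^{-\lambda u},\qquad g_0=A-c_1g_1,$$

with $Bc_2\ne0$. If $A\ne0$, then $L'=-g_1/g_0$ decays exponentially as $\lambda t\to+\infty$. This contradicts $L(\mathbb R)=\mathbb R$. So $A=0$, which gives the stated form of $\varphi_0$. □
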